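# Estimation Error Guarantees for the Distinct Answers of Join Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well the number $D$ of distinct answers of a fixed conjunctive query with projection can be estimated from a fraction $q$ of the $n$ rows of an unindexed database. One row can account for all the answers of a join. We therefore ask for an estimate between $D_m/\alpha$ and $\alpha D$, where $D_m$ is the smallest number of answers left after deleting $m$ rows. Group the atoms of the query into blocks connected by the variables that are projected away, and let $\kappa_1,\dots,\kappa_g$ be the block sizes. When $m$ exceeds a fixed power of $2/q$, we give an estimator that achieves

$$\alpha=\prod_{b=1}^{g}\bigl(1-m^{-c\,q^{\kappa_b}}\bigr)^{-1/2}$$

on every database, where $c>0$ depends only on the query and the confidence level. For every connected self-join-free query that keeps at least one variable, the same formula with another constant is a lower bound, even for adaptive estimators, when in addition $q$ is below a constant and $m\le n^{1/3}$. For these queries, with $m=\lfloor n^{1/3}\rfloor$ and small constant relative error, $\Theta(n/(\log n)^{1/\kappa})$ rows are necessary and sufficient, where $\kappa$ is the largest block size.

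## 1. INTRODUCTION

A query optimizer collects distinct-value counts in order to predict the sizes of intermediate results. Often the count it needs belongs to no stored column. It is the number of groups, or of distinct tuples, that remain after several tables have been joined.

For one column of one table, Charikar, Chaudhuri, Motwani, and Narasayya [3] showed that examining $r$ of $n$ rows gives a worst-case ratio error of order $\sqrt{n/r}$. Their hard input hides a few exceptional rows in an otherwise constant column. Joins make such rows much more harmful. Consider $Q(x)\leftarrow R(x,y),S(y)$, where all rows of $R$ have the same $y$. A single row of $S$ then decides whether there are $|R|$ answers or none, so a small sample admits no ratio guarantee.

This leaves two questions. Are a few exceptional rows the only reason that sampling fails? Once they are set aside, which feature of the query determines the error?

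We show that for every select-project-join-union query, a fixed sampling fraction determines the number of answers to any fixed accuracy, up to the deletion of a number of rows independent of the database. For connected self-join-free conjunctive queries that keep some variables and project away others, we determine the trade-off between sampling fraction, error, and deleted rows. The bounds match up to a constant in the exponent, in the parameter range given in Section 1.2.

### 1.1 Related Work

Sampling estimators for relational expressions with projection go back to Hou, Ozsoyoglu, and Taneja [10]. Haas et al. [9] compared many single-column estimators, and [3] gave the worst-case bounds above.

The strongest later results concern one column and additive error $\varepsilon n$. Raskhodnikova et al. [22] proved a nearly linear lower bound, and Valiant and Valiant [24] found the threshold $n/\log n$ for support size. Wu and Yang [25] obtained $\Theta((n/\log n)\log(1/\varepsilon))$ over a wide range of $\varepsilon$. Polyanskiy and Wu [19] found the error exponent at a fixed sampling fraction. The related prediction of unseen species [16] has been extended to several populations [21] and to observations that reveal boundedly many species [4]. In these models, one sampled item suffices to reveal a value. An answer to a join is revealed only when several matching rows are sampled together, and these sets of rows may overlap arbitrarily.

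For joins with projection, guarantees are known using a scan or a synopsis built in advance [2, 7, 8, 20], or using indexes [13]. Uniform sampling has been analyzed for joins without projection; see [14]. We know of no published guarantee from uniform samples that covers all join-project queries and all databases, or that determines how the error depends on the query.

Our form of guarantee has precedents. Ferreira Pinto and Harms [6] place an estimate between the effective and the true support size. Fang, Dong, and Yi [5] measure error by deletions in differential privacy.

We borrow several tools. Complex analysis was used for lossy population recovery by Moitra and Saks [15] and by Polyanskiy, Suresh, and Wu [18], and Lemma 1 adapts the generating functions of [18, 19]. Lemma 2 uses the convexity argument behind the cross theorems for separately analytic functions [11]. Counting an answer through its first witness is due to Karp and Luby [12], and squaring to obtain nonnegative weights is Selberg's idea [23]. Lemma 4 is a form of the minimal-fragment argument of Park and Pham [17], which builds on [1].

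### 1.2 Overview and Discussion of Main Results

Write $\Phi(c)$ for the product in the abstract, and call $m$ the *tolerance*. Both of our theorems assume that $m$ exceeds a fixed power of $2/q$.

Section 3 gives the negative result. It applies to every connected self-join-free query that keeps some variables and projects away others, for $q$ below a constant and $m\le n^{1/3}$. For a suitable constant $C$, no estimator examining $qn$ rows can guarantee error $\Phi(C)$, even adaptively.

Section 4 gives a nonadaptive estimator, SIEVE, with error $\Phi(c)$ for every conjunctive query with projection. It meets three of the criteria proposed in [3].

**Distribution-independence:** Nothing is assumed about skew, keys, degrees, or the number of ways to derive an answer.

**Scalability:** The error bound involves neither $n$ nor $D$.

**Confidence:** The tolerance affects only one side of the guarantee. Thus $\hat D/\Phi(c)$ is a lower confidence bound for $D$ itself.

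A given derivation of an answer to a $k$-table join survives sampling with probability $q^k$. Nevertheless, the sample size needed for small error is governed by the largest block, which may be much smaller than $k$. Section 5 gives the following sample sizes for small constant relative error and $m=\lfloor n^{1/3}\rfloor$.

| Query | Block sizes | Rows needed |
|---|---|---|
| $Q(x)\leftarrow R(x,y)$ | $1$ | $\Theta(n/\log n)$ |
| $Q(x)\leftarrow R_1(x,y_1),\dots,R_k(x,y_k)$ | $1,\dots,1$ | $\Theta(n/\log n)$ |
| $Q(x,z)\leftarrow R(x,y),S(y,z)$ | $2$ | $\Theta(n/\sqrt{\log n})$ |
| Endpoints of a chain of $k\ge2$ tables | $k$ | $\Theta(n/(\log n)^{1/k})$ |

## 2. PRELIMINARIES

A database $I$ consists of tables with $n$ rows in total. Tables are sets; duplicates can be modeled by an identifier column that is projected away. An estimator knows the query and the table sizes, and examines a row by naming its table and position. A *$p$-sample* contains each row independently with probability $p$.

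Fix a conjunctive query $Q(\mathbf x)\leftarrow R_1(\mathbf y_1),\dots,R_k(\mathbf y_k)$. The variables in $\mathbf x$ are *output* variables and the others are *hidden*. We assume throughout that there is a hidden variable. The query is *self-join-free* if its atoms use different tables. It is *connected* if its atoms cannot be split into two nonempty groups with no common variable.

An atom without hidden variables is *plain*. Link two of the remaining atoms if they share a hidden variable. The connected components are the *blocks*, and they contain $\kappa_1,\dots,\kappa_g$ atoms.

Let $Q(V)$ be the set of answers on a set $V$ of rows. For an integer $m$, put

$$D=|Q(I)|,\qquad D_m=\min_{|W|\le m}|Q(I\setminus W)|.$$

An estimate $\hat D$ has *ratio error at most $\alpha$ with tolerance $m$* if $D_m/\alpha\le\hat D\le\alpha D$. The case $m=0$ is the ratio error of [3]. Define

$$\Phi(c)=\prod_{b=1}^g\bigl(1-m^{-cq^{\kappa_b}}\bigr)^{-1/2}.$$

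This decreases with $c$ and satisfies

$$\Phi(c)^2=\Phi(2c)^2\prod_b\bigl(1+m^{-cq^{\kappa_b}}\bigr).\tag{1}$$

Our hypothesis $m\ge(2/q)^C$ implies $m\ge2^C$. By increasing $C$, we may therefore assume that $m$ exceeds any fixed constant.

## 3. NEGATIVE RESULT FOR JOIN QUERIES

As in [3], we construct two scenarios that the estimator cannot distinguish. Whether a group of rows joins will be the parity of $\kappa_b$ bits, one in each table of a block. The estimator learns nothing about that parity unless it finds the group in all $\kappa_b$ tables.

**THEOREM 1.** *Let $Q$ be connected and self-join-free, with at least one output variable and one hidden variable. There are $C,q_0>0$, depending only on $Q$, with the following property. Let $0<q\le q_0$, $m\ge(2/q)^C$, and $n\ge m^3$. For every adaptive randomized estimator that examines at most $qn$ rows, there is a database of $n$ rows on which*

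$$D_m/\Phi(C)\le\hat D\le\Phi(C)\,D$$

*fails with probability at least $1/3$.*

We first choose the multiplicities for the two scenarios. The *$\theta$-thinning* of a random nonnegative integer $w$ is $\mathrm{Bin}(w,\theta)$.

**LEMMA 1.** *There is an absolute constant $C_1$ such that, for all $\beta>0$ and $0<\theta\le1/8$, there are distributions $\mu_A,\mu_B$ on the nonnegative integers with*

$$\mu_A(0)\ge e^{-C_1\beta},\qquad\mu_B(0)=0,$$

*whose $\theta$-thinnings have total variation distance at most $C_1e^{-\beta/(2\theta)}$.*

PROOF. Suppose $f=\sum_wf_wz^w$ and $f'$ are bounded and analytic in the unit disc. Apply Cauchy–Schwarz with weights $1+\nu^2w^2$, followed by Parseval's identity. For $0<\nu\le1$ this gives

$$\sum_w|f_w|=O\bigl(\nu^{-1/2}(\|f\|_2+\nu\|f'\|_2)\bigr),\tag{2}$$

where the norms are taken on the unit circle.

Set

$$\psi(x)=\frac{e^{-x}}{1+x},\qquad x=\beta\,\frac{1+z}{1-z},\qquad h(z)=(1-z)\psi(x)=\sum_wh_wz^w.$$

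In the disc, $\operatorname{Re}x\ge0$ and $h'=-\psi(x)+(x+\beta)\psi'(x)$. Hence

$$|h|\le2|e^{-x}|,\qquad|h'|\le(3+2\beta)|e^{-x}|.\tag{3}$$

Let $f=h-(1-z)+2\beta(1+z)$. We claim that $\sum_w|f_w|=O(\beta)$. For $\beta\ge1$, this follows from (3) and (2) with $\nu=1$. For $\beta<1$, write

$$f=(1-z)(\psi(x)-1+2x),\qquad f'=(1-\psi(x)+x\psi'(x))+\beta(2+\psi'(x)).$$

Put $y=\min\{1,2\beta/|1-z|\}$. Since $\psi(0)=1$, $\psi'(0)=-2$, and $|x|\le2\beta/|1-z|$, we get $|f|=O(\beta y)$ and $|f'|=O(y)$. As $\|y\|_2^2=O(\beta)$, the claim follows from (2) with $\nu=\beta$.

The real coefficients $h_w$ are thus absolutely summable, with sum $\lim_{z\uparrow1}h(z)=0$. Their positive and negative parts have the same total $s$, and

$$e^{-2\beta}\le\psi(\beta)=h_0\le s\le1+O(\beta).$$

Let $\mu_A$ and $\mu_B$ be the positive and negative parts, divided by $s$. The assertions about their mass at zero follow.

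The difference of the thinnings has generating function $h(1-\theta+\theta z)/s$. At the point $1-\theta+\theta z$ with $|z|<1$, we have $\operatorname{Re}x\ge\beta(1/\theta-1)$. By (3) and (2), the absolute coefficients of the difference sum to

$$O\bigl((1+\beta)e^{3\beta-\beta/\theta}\bigr)=O\bigl(e^{-\beta/(2\theta)}\bigr).\qquad\square$$

PROOF OF THEOREM 1. Put

$$N=m^2,\qquad L=\Bigl\lfloor\frac{n}{k2^kN}\Bigr\rfloor,\qquad q'=k2^{k+2}q,\qquad\theta_b=2\bigl(2^{\kappa_b-1}q'\bigr)^{\kappa_b}.$$

Take $q_0$ small enough that every $\theta_b\le1/8$. For block $b$, apply Lemma 1 with $\theta_b$ and $\beta_b=4\theta_b\ln N$.

*The databases.* For each *tag* $a\in\{1,\dots,N\}$ and each block $b$, create $L$ *slots* and independently draw an integer $w$.

**Scenario A:** $w$ is drawn from that block's $\mu_A$.

**Scenario B:** $w$ is drawn from that block's $\mu_B$.

Throw $w$ balls independently and uniformly into the slots. A slot is *on* if it receives a ball. Independently give each slot a uniform vector $\sigma\in\{0,1\}^{\kappa_b}$, of odd parity if the slot is on and even parity otherwise.

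The $i$th table of block $b$ has one *cell* for each tag $a$, slot $j$, and odd-parity vector $y\in\{0,1\}^{\kappa_b}$. Each cell holds one row.

- If $y_i=\sigma_i$, the row has $a$ in every output column and $(a,j,y)$ in every hidden column.
- Otherwise it is a dummy row, with $0$ in every output column and a value private to the cell in every hidden column.

The table of a plain atom holds $(a,\dots,a)$ for every tag. So far there are at most $n$ rows. Add dummy rows to one block table to reach $n$, and store each table in an independent uniformly random order.

Regard dummy values as having tag $0$. Since $Q$ is connected, all rows in a satisfying assignment have the same tag. For a tag $a\ne0$, the rows used in a block must also share $j$ and $y$, which forces $y=\sigma$. Consequently $(a,\dots,a)$ is an answer exactly when every block has an on slot for $a$. The only other possible answer is $(0,\dots,0)$.

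*Indistinguishability.* The plain tables are the same in both scenarios. In a block table, any newly examined position holds a uniformly random cell among those not yet seen. The estimator can therefore be simulated from a $q'$-sample of the cells, provided the sample has at least $qn$ cells of each block table. Each such table has at least $NL\ge n/(k2^{k+1})$ cells, so the expected number sampled is at least $2qn$.

Call a slot *exposed* if the sample contains one of its cells from every table of its block. Slots are exposed independently, with probability at most $\theta_b/2$. For large $C$ we have $\theta_bL\ge\sqrt m$. By Chernoff bounds, with probability at least $0.95$ the sample is large enough and each pair $(a,b)$ has at most $\theta_bL$ exposed slots.

Fix such a set of sampled cells. Any $\kappa_b-1$ coordinates of $\sigma$ are uniform whether or not the slot is on. Thus the contents of the sample can be generated from the number of balls in the exposed slots of each pair $(a,b)$. That number is distributed as a further thinning of $\mathrm{Bin}(w,\theta_b)$. By Lemma 1, the outputs in the two scenarios have total variation distance at most

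$$0.05+gN\cdot C_1N^{-2}\le0.1.$$

*The gap.* In Scenario B every tag gives an answer, and each row serves at most one tag. Hence $D_m\ge N-m$.

In Scenario A the tags give answers independently. Each does so with probability at most

$$\prod_b\bigl(1-e^{-C_1\beta_b}\bigr)\le v:=\Phi(C_2)^{-2},$$

where $C_2\ge1$ depends only on $k$. By Chebyshev's inequality, $D\le vN+6m$ with probability at least $0.99$.

Take $q_0\le1/(4C_2)$ and $C\ge\max\{4k,2C_2\}$. Then $v\ge(q/2)^k\ge m^{-1/4}$, and (1) gives

$$\Phi(C)^{-2}\ge\Phi(2C_2)^{-2}\ge v(1+m^{-1/4})\ge v+m^{-1/2}.$$

For $m>64$ it follows that $\Phi(C)(vN+6m)<(N-m)/\Phi(C)$. A successful estimate therefore identifies the scenario, apart from the event of probability $0.01$ above. The two failure probabilities sum to at least $0.89$. One of them exceeds $1/3$, and averaging gives a fixed database. $\square$

For one column with $q=r/n$ and $q\ln m\le1$, the bound has order $\sqrt{n/(r\ln m)}$. In this range, tolerance lowers the bound of [3] by only a factor $\sqrt{\ln m}$.

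## 4. A MATCHING ESTIMATOR

**THEOREM 2.** *Let $Q$ be any conjunctive query with a hidden variable, and let $0<\gamma<1$. There are $c,C>0$, depending only on $Q$ and $\gamma$, with the following property. For $0<q\le1$ and $m\ge(2/q)^C$, SIEVE examines at most $qn$ rows, chosen nonadaptively, and on every database satisfies*

$$D_m/\Phi(c)\le\hat D\le\Phi(c)\,D$$

*with probability at least $1-\gamma$. The same holds, with $g=1$ and $\kappa_1=k$, for any union of select-project-join queries that each join at most $k$ tables.*

We first describe queries by their witnesses. Give each atom its own copy of its table, and sample the copies independently. This leaves $D$ unchanged, cannot decrease $D_m$, and produces at most $kn$ rows.

A *part* is a block or a plain atom. A *$b$-witness* of $a$ consists of one row for each atom of part $b$, such that these rows satisfy the part when the output variables equal $a$. Different parts share no rows and no hidden variables. Hence $a\in Q(V)$ exactly when $V$ contains a $b$-witness of $a$ for every part $b$. A union of one $b$-witness per part is a *witness* of $a$. An answer has only one $b$-witness in a plain part.

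For the last assertion of the theorem, use $k$ copies of the whole database as the tables of a single block. A witness is the set of rows in one derivation, with the $i$th row taken from the $i$th copy. The proof uses only this description, so it covers both cases.

The idea of SIEVE is as follows. Order the witnesses of each answer. If we could recognize first witnesses, we would count the sampled ones and scale up. We instead estimate a nonnegative weight for each witness. The first witness has weight one, and the total weight of an answer is at most $\Phi(c)^2$. Weights are built separately in each block and then multiplied. Their nonnegativity lets us discard witnesses that use influential rows, without affecting the bound on the total.

### 4.1 Weights for Witnesses

Let $\mathcal T$ be a nonempty finite ordered family of sets, each with at most one row from each of $\kappa$ tables. Sample table $i$ at rate $t_i$. For $T\in\mathcal T$, let $Z_T(t_1,\dots,t_\kappa)$ be the probability that no earlier member of $\mathcal T$ lies in the union of $T$ and the sample. This is a polynomial. We write $Z_T(t)$ when all rates equal $t$.

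The first member has $Z_T\equiv1$, and all others have $Z_T(1)=0$. We can observe only small $t$, so we need to extrapolate. Define

$$\tau(u)=\frac{4u}{(1+u)^2},\qquad H(z)=\bigl(Z_T(\tau(z^{1/\kappa}))\bigr)_{T\in\mathcal T}\quad(\operatorname{Re}z>0).$$

Vector norms below are Euclidean. Note that $\|H(1)\|=1$.

**LEMMA 2.** *If $\operatorname{Re}z>0$ and $|z|\le2$, then $\|H(z)\|^2\le3^\kappa/\operatorname{Re}z$.*

PROOF. For rates in $[0,1]$, the probability that $T$ is the first member contained in the sample is at least $t_1\cdots t_\kappa Z_T$. Therefore

$$t_1\cdots t_\kappa\sum_TZ_T(t_1,\dots,t_\kappa)\le1.\tag{4}$$

Now let one rate be complex, $t_i=\tau(u)$ with $\operatorname{Re}u>0$, and keep the others in $[0,1]$. Since $1-\tau(u)=((1-u)/(1+u))^2$,

$$\tilde t_i:=1-|1-t_i|=|t_i|\cos(\arg u)\in(0,1].$$

Given the samples of the other tables, the event defining $Z_T$ is either impossible or says that a certain set of rows of table $i$ is avoided. So $Z_T$ is a polynomial in $1-t_i$ with nonnegative coefficients. Its absolute value is thus at most its value at $\tilde t_i$, which is at most one. Applying (4) at $\tilde t_i$ gives

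$$|t_1\cdots t_\kappa|\sum_T|Z_T(t_1,\dots,t_\kappa)|^2\le\frac1{\cos(\arg u)}.\tag{5}$$

To let all rates be complex, use $\tau(e^w)=\cosh^{-2}(w/2)$ and define

$$G(w_1,\dots,w_\kappa)=\frac{\bigl(Z_T(\tau(e^{w_1}),\dots,\tau(e^{w_\kappa}))\bigr)_T}{\prod_i\cosh(w_i/2)}.$$

This is analytic and bounded where all $|\operatorname{Im}w_i|<\pi/2$. The function

$$\Psi(\mathbf y)=\sup_{\mathbf x\in\mathbb R^\kappa}\|G(\mathbf x+\mathrm i\mathbf y)\|$$

is log-convex. To see this, apply the three-lines theorem on $0\le\operatorname{Im}\zeta\le1$ to the inner product of $G(\mathbf x+\mathrm i\mathbf y+\zeta(\mathbf y'-\mathbf y))$ with any unit vector.

Let $\vartheta=\arg z$. By (5), $\Psi(\vartheta\mathbf e_i)^2\le1/\cos\vartheta$ for each coordinate vector $\mathbf e_i$. The same bound then holds at the average $(\vartheta/\kappa,\dots,\vartheta/\kappa)$ of these points. With $u=z^{1/\kappa}$, this says

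$$|\tau(u)|^\kappa\,\|H(z)\|^2\le|z|/\operatorname{Re}z.$$

Finally, $|u|\le2$ implies $|\tau(u)|\ge|u|/3$. $\square$

**LEMMA 3.** *There is $c_\kappa>0$ with the following property. For $0<p\le1$ and each integer $J\ge4$, there are rates $t_1,\dots,t_J\in(0,p]$ and real coefficients $\lambda_j$, independent of $\mathcal T$, such that $\sum_j\lambda_j=1$, $\sum_j|\lambda_j|\le22^J$, and*

$$\sum_{T\in\mathcal T}\Bigl(\sum_j\lambda_jZ_T(t_j)\Bigr)^2\le\bigl(1-e^{-c_\kappa Jp^\kappa}\bigr)^{-1}.$$

PROOF. Set

$$z_0=(p/4)^\kappa,\qquad\beta=Jz_0/2,\qquad x=\min\{1,\beta/2\},\qquad R=2x/z_0\ge2.$$

Let $z(\zeta)=2x/(1+\zeta)$ and $\zeta_j=R(1+j/J)$. Since $z(\zeta_j)\le z_0$, the rates $t_j=\tau(z(\zeta_j)^{1/\kappa})$ are at most $p$.

The product $B(\zeta)=\prod_j(\zeta_j-\zeta)/(\zeta_j+\zeta)$ has modulus one on the imaginary axis, and

$$0<B(1)\le e^{-J/R}=e^{-\max\{\beta,2\}}=:\delta.$$

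If $f$ is bounded and analytic on the closed right half-plane, the residue theorem gives

$$\frac1\pi\int_{-\infty}^{\infty}\frac{f(\mathrm iy)}{B(\mathrm iy)}\,\frac{dy}{1+y^2}=\frac{f(1)}{B(1)}+\sum_j\frac{2f(\zeta_j)}{B'(\zeta_j)(\zeta_j^2-1)}.\tag{6}$$

Take $f(\zeta)=2H(z(\zeta))/(1+\zeta)$. On the half-plane, $|z(\zeta)|\le2$ and $\operatorname{Re}z(\zeta)\ge2x/|1+\zeta|^2$. Lemma 2 therefore gives $\|f\|^2\le2\cdot3^\kappa/x$. Put

$$\lambda_j'=-\frac{4B(1)}{B'(\zeta_j)(\zeta_j^2-1)(1+\zeta_j)}.$$

Applying (6) to this $f$, and then to $2/(1+\zeta)$, we obtain

$$\Bigl\|H(x)-\sum_j\lambda'_jH(z(\zeta_j))\Bigr\|\le\delta\sqrt{2\cdot3^\kappa/x},\qquad\Bigl|1-\sum_j\lambda_j'\Bigr|\le2\delta.$$

Since $2\le R\le\zeta_j\le2R$,

$$|\lambda'_j|\le2\prod_{i\ne j}\frac{\zeta_i+\zeta_j}{|\zeta_i-\zeta_j|}\le\frac{2(4J)^{J-1}}{(j-1)!\,(J-j)!}.$$

These bounds sum to $2(8J)^{J-1}/(J-1)!\le22^J/4$. Hence $\lambda_j=\lambda'_j/\sum_i\lambda'_i$ has the first two properties, and the sum in the lemma is at most

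$$\left(\frac{\|H(x)\|+\delta\sqrt{2\cdot3^\kappa/x}}{1-2\delta}\right)^2.$$

If $\beta\ge2$, then $x=1$ and this is at most $1+C'e^{-\beta}$. If $\beta<2$, it is at most $C'/\beta$ by Lemma 2. Here $C'\ge1$ depends only on $\kappa$. Both bounds are at most $(1-e^{-\beta/C'})^{-1}$, because $e^{\beta/C'}-1\le e^\beta/C'$ and $1-e^{-\beta/C'}\le\beta/C'$. $\square$

### 4.2 The Estimator SIEVE

Set

$$p_0=\frac{\gamma q}{100k},\qquad p=\frac{\gamma p_0}{100k},\qquad\eta=m^{-1/4},\qquad J=\Bigl\lfloor\frac{\ln m}{2000k}\Bigr\rfloor.$$

For each block $b$, take $t_{b,j}$ and $\lambda_{b,j}$ from Lemma 3, and put

$$\Lambda=\prod_{b=1}^g\bigl(1-e^{-c_{\kappa_b}Jp^{\kappa_b}}\bigr)^{-1}.$$

Order sets of rows lexicographically by position.

**Step 1: Sample.** Draw a $p_0$-sample $P_0$ and five $p$-samples $P_1,X,S,S_1,S_2$, all independently. Give the rows of $S_1$ and $S_2$ independent uniform labels in $[0,p]$. Let $S_i(t)$ be the rows of $S_i$ with label at most $t$; this is a $t$-sample. If more than $qn$ rows would be examined, return $0$. By Markov's inequality this has probability at most $\gamma/50$, so we analyze the estimator without this rule.

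**Step 2: Form fragments.** Put $d=|Q(P_0)|$ and $F=P_0\cup P_1$. A *fragment* of an answer $a$ is an inclusion-minimal set $T$ with $a\in Q(F\cup T)$. A *$b$-fragment* is a minimal $T$ such that $F\cup T$ contains a $b$-witness of $a$. The fragments are exactly the unions of one $b$-fragment per part, and they may be empty. For a row $\rho$, define

$$\mathrm{load}(\rho,V)=\#\{a:\ a\text{ has a fragment }T\text{ with }\rho\in T\subseteq V\}.$$

**Step 3: Discard influential rows.** Call a $b$-fragment $T$ *light* if $\mathrm{load}(\rho,X\cup T)\le\eta^3d$ for every $\rho\in T$. Let

$$S'=\{\rho\in S:\mathrm{load}(\rho,S)\le\eta^2d\}.$$

Let $\mathcal L$ be the set of answers that have a light $b$-fragment inside $S'$ for every part $b$. For $a\in\mathcal L$, let $T_b(a)$ be the first such $b$-fragment, and let $T(a)=\bigcup_bT_b(a)$.

**Step 4: Extrapolate.** For $a\in\mathcal L$, each block $b$, and $i=1,2$, put

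$$Y_{b,i}(a)=\sum_j\lambda_{b,j}\,\mathbf 1\bigl[T_b(a)\text{ is the first light $b$-fragment of $a$ inside }T_b(a)\cup S_i(t_{b,j})\bigr].$$

Return $\hat D=\max\{d,\hat M\}/\sqrt\Lambda$, where

$$\hat M=\sum_{a\in\mathcal L}p^{-|T(a)|}\prod_{b=1}^gY_{b,1}(a)\,Y_{b,2}(a).$$

Every test involves only sampled rows. For a fixed query, the number of operations is polynomial in the sample size and $\log m$.

### 4.3 Fragments and Influential Rows

We next show that few rows are influential, and that light $b$-fragments of different answers seldom overlap. Both facts follow from one counting lemma.

**LEMMA 4.** *Give each of finitely many objects a family of witnesses of size at most $k$. Let $\mathcal Q(V)$ be the set of objects with a witness inside $V$. For a $p$-sample $P$ and any nonnegative function $\varphi$,*

$$\mathbf E\sum_a\sum_T\varphi(P\cup T)\le p^{-k}\,\mathbf E\bigl[|\mathcal Q(P)|\,\varphi(P)\bigr],$$

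*where $T$ ranges over the minimal sets with $a\in\mathcal Q(P\cup T)$.*

PROOF. Group the terms by $V=P\cup T$ and $a\in\mathcal Q(V)$. Fix one witness $U\subseteq V$ of $a$. By minimality, $T$ is disjoint from $P$, and removing any row of $T$ from $V$ destroys every witness of $a$. So $T\subseteq U$. Now

$$\Pr[P=V\setminus T]=\Pr[P=V]\Bigl(\frac{1-p}{p}\Bigr)^{|T|},$$

and the last factor sums to $p^{-|U|}$ over $T\subseteq U$. $\square$

Let $A$ be the union of $Q(V)$ over all $V\supseteq P_0$ with $|Q(V)|\le2d$. Let $\deg(\rho)$ be the number of answers in $A$ with a fragment containing $\rho$. These depend only on $P_0$ and $P_1$. Call $V$ *tame* if $|Q(F\cup V)|\le2d$. Subsets of tame sets are tame, and every tame $V$ satisfies

$$Q(F\cup V)\subseteq A,\qquad\mathrm{load}(\rho,V)\le\deg(\rho).\tag{7}$$

**LEMMA 5.** *Let $K=100kp^{-2k}/\gamma$. With probability at least $1-\gamma/5$, all of the following hold.*

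*(a) $X\cup S$ is tame.*

*(b) $\sum_\rho\deg(\rho)\le Kd$.*

*(c) Some set $W$ of at most $K$ rows meets every $T$ with $|T|\le k$ for which $X\cup T$ is not tame.*

PROOF. (a) Condition on $V=F\cup X\cup S$. Each row of $V$ lies outside $P_0$ with probability at most $3p/p_0$. Each answer in $Q(V)$ is therefore missing from $Q(P_0)$ with probability at most $3kp/p_0$. By Markov's inequality, (a) fails with probability at most $6kp/p_0=0.06\gamma$.

(b) If $d=0$, then $A$ is empty; we read $0/0$ as $0$. Apply Lemma 4 to $P_0$, with $\varphi(V)=1/|Q(V)|$ when $Q(V)\neq\emptyset$ and $\varphi(V)=0$ otherwise. Each $a\in A$ contributes at least $1/(2d)$, so $\mathbf E[|A|/d]\le2p_0^{-k}$.

Now condition on $P_0$. Apply Lemma 4 to $P_1$ and the answers in $A$, with $P_0$ removed from their witnesses and with $\varphi=1$. These answers have at most $p^{-k}|A|$ fragments in expectation. Thus $\mathbf E[\sum_\rho\deg(\rho)/d]\le2kp^{-2k}$, and (b) fails with probability at most $0.02\gamma$.

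(c) Condition on $P_0,P_1,X$, and suppose that (c) fails. Either $X$ is not tame, or a maximal disjoint family of the sets $T$ in question has more than $K/k$ members. In the second case $S$ contains one of them with probability at least $1-(1-p^k)^{K/k}\ge1/2$. In both cases (a) fails with conditional probability at least $1/2$. Hence (c) fails with probability at most $0.12\gamma$. $\square$

**LEMMA 6.** *Condition on $P_0,P_1,S$. Let $G$ be a set of answers, each with a designated fragment $U(a)$, all chosen independently of $X$. Suppose that each row lies in $U(a)$ for at most $\Gamma$ answers $a$. For a row $\rho$ of part $b$, let $\ell_G(\rho)$ count the answers in $G$ with a light $b$-fragment containing $\rho$. Then*

$$\mathbf E\,\ell_G(\rho)\le p^{-k}(\eta^3d+k\Gamma).$$

PROOF. Let $U'(a)$ be $U(a)$ without its rows in part $b$. Define $\mathcal Q$ on $G$ by giving $a$ the witnesses $T\cup U'(a)$, where $T$ is a $b$-fragment of $a$ containing $\rho$. Each of these witnesses is a fragment of $a$.

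Suppose that such a $T$ is light, and consider the answers $a'$ in $\mathcal Q(X\cup T\cup U'(a))$. For at most $k\Gamma$ of them, $U'(a')$ meets $U'(a)$. Each of the others has its witness inside $X\cup T$, so it is counted by $\mathrm{load}(\rho,X\cup T)\le\eta^3d$.

Apply Lemma 4 to $X$ with $\varphi(V)=\mathbf 1[\,|\mathcal Q(V)|\le\eta^3d+k\Gamma\,]$. Every answer counted by $\ell_G(\rho)$ contributes at least one to the left side, through a minimal subset of $T\cup U'(a)$. $\square$

### 4.4 Analysis of SIEVE

PROOF OF THEOREM 2. Put $\Xi=K\Lambda\,22^{2kJ}$. We have $22^{2kJ}\le m^{1/200}$ and $K\Lambda\le(2/q)^{O(1)}$. So for large $C$,

$$J\ge4,\qquad\Xi\le m^{1/100},\qquad\Xi^4\eta\le m^{-1/5}.$$

Note also that $(k+1)p^{-k}\le K$.

If $d=0$, Lemma 5(a) gives $\hat D=0$. By (c), every witness meets $W$, so $D_m=0$ and the guarantee holds.

From now on, condition on $P_0,P_1$ with $d>0$ satisfying (b). We use (a) and (c) only to compare random variables, and never condition on them. For $i=1,2,3$, let

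$$W_i=\{\rho:\deg(\rho)>\eta^id\},\qquad\text{so that }|W_i|\le K/\eta^i.$$

We need one variance bound. Consider a sum whose terms have absolute value at most $y$, each determined by independent choices attached to a set of rows. If row $\rho$ affects $v(\rho)$ terms, then

$$\text{variance}\le y^2\sum_\rho v(\rho)^2.\tag{8}$$

This holds because terms with disjoint sets of rows are independent.

Call a fragment $T=\bigcup_bT_b$ of $a$ light if every $T_b$ is light. Give it the weight

$$w(a,T)=\prod_{b=1}^g\Bigl(\sum_j\lambda_{b,j}Z_{T_b}(t_{b,j})\Bigr)^2,$$

where $Z$ refers to the ordered family of all light $b$-fragments of $a$. If $a$ has a light fragment, let $T^*(a)$ be the union of its first light $b$-fragments. By Lemma 3,

$$w\ge0,\qquad w(a,T^*(a))=1,\qquad\sum_Tw(a,T)\le\Lambda.$$

Given $P_0,P_1,X,S$, the factors $Y_{b,i}(a)$ of any one answer are independent. The conditional mean of $\hat M$ is therefore

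$$M=\sum_{a\in\mathcal L}p^{-|T(a)|}w(a,T(a)).$$

*The statistic is close to $M$.* Let $G_1=A\cap Q(F\cup S')$, and designate a fragment inside $S'$ for each of its answers. This choice does not involve $X$, so Lemma 6 applies with $\Gamma=\eta^2d$.

Under (a), we have $\mathcal L\subseteq G_1$. Each term of $\hat M$ has absolute value at most $\Xi$, and depends on $S_1,S_2$ only through the light $b$-fragments of its answer. By (8), the conditional variance of $\hat M$ is at most $\Xi^2\sum_\rho\ell_{G_1}(\rho)^2$. Since $\ell_{G_1}\le\deg$, Lemma 6 gives

$$\mathbf E\bigl[(\hat M-M)^2\,\mathbf 1_{(a)}\bigr]\le\Xi^2\cdot Kd\cdot(k+1)p^{-k}\eta^2d\le m^{-1/5}d^2.\tag{9}$$

*Upper bound on $M$.* Define

$$M^+=\sum_{a\in A}\ \sum_{T\text{ light},\ T\cap W_1=\emptyset}p^{-|T|}w(a,T)\,\mathbf 1[T\subseteq S].$$

Given $X$, its mean is at most $\Lambda D$. Each answer contributes at most $\Xi$, so by (8) its variance is at most

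$$\Xi^2\sum_{\rho\notin W_1}\deg(\rho)^2\le\Xi^2K\eta d^2\le m^{-1/5}d^2.$$

By the definition of $S'$, at most $|W_1|\eta^2d\le K\eta d$ answers in $\mathcal L$ have $T(a)$ meeting $W_1$. Thus (a) implies

$$M\le M^++m^{-1/5}d.\tag{10}$$

*Lower bound on $M$.* Let $G_2$ be the set of answers in $A$ with a fragment avoiding $W_3$, and designate one such fragment for each. Lemma 6 applies with $\Gamma=\eta^3d$. So $\Delta=\sum_{\rho\in W_2}\ell_{G_2}(\rho)$ satisfies

$$\mathbf E\Delta\le(K/\eta^2)(k+1)p^{-k}\eta^3d\le m^{-1/5}d.\tag{11}$$

Suppose that (c) holds. Since $|W\cup W_3|\le K+Km^{3/4}\le m$, at least $D_m$ answers have a fragment $U$ avoiding $W\cup W_3$. For each of them, $X\cup U$ is tame. By (7), the answer belongs to $G_2$ and $U$ is light.

Let $G_3$ consist of the answers in $G_2$ for which $T^*(a)$ exists and avoids $W_2$. By the preceding paragraph, (c) implies

$$|G_3|\ge D_m-\Delta.\tag{12}$$

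Now suppose that (a) holds. If $a\in G_3$ and $T^*(a)\subseteq S$, then (7) gives $T^*(a)\subseteq S'$. Hence $a\in\mathcal L$ and $T(a)=T^*(a)$. All other terms of $M$ are nonnegative, so

$$M\ge M^-:=\sum_{a\in G_3}p^{-|T^*(a)|}\,\mathbf 1[T^*(a)\subseteq S].\tag{13}$$

Given $X$, the mean of $M^-$ is $|G_3|$. By (8), its variance is at most $\Xi^2K\eta^2d^2\le m^{-1/5}d^2$.

*Conclusion.* Let $\xi=m^{-1/20}$. Apply Markov's inequality to (9) and (11), and Chebyshev's inequality to $M^+$ and $M^-$, each at deviation $\xi d$. The four exceptional events have total probability at most $4m^{-1/10}$. Together with Lemma 5, Step 1, (10), (12), and (13), this shows that with probability at least $1-\gamma$,

$$D_m-3\xi d\le\hat M\le\Lambda D+3\xi d.$$

We have $d\le D$. Considering the cases $d\ge D_m$ and $d<D_m$ separately gives

$$(1-3\xi)D_m\le\max\{d,\hat M\}\le(1+3\xi)\Lambda D.$$

So $\hat D$ has ratio error at most $\sqrt\Lambda/(1-3\xi)$ with tolerance $m$.

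Since $J\ge\ln m/(4000k)$ and $p/q$ is constant, we have $\sqrt\Lambda\le\Phi(2c)$ for a small constant $c\le1/40$. By (1), for large $m$,

$$\Phi(c)\ge\Phi(2c)(1+m^{-c})^{1/2}\ge\sqrt\Lambda/(1-3\xi).\qquad\square$$

## 5. THE REQUIRED SAMPLE SIZE

Let $\kappa=\max_b\kappa_b$.

**COROLLARY 1.** *Let $Q$ be as in Theorem 1, fix $0<\delta\le1/3$, and let $m=\lfloor n^\delta\rfloor$. For large $n$ and $1/n\le\varepsilon\le1/4$, the number of rows needed to achieve ratio error $1+\varepsilon$ with tolerance $m$ and probability $3/4$ on every database of $n$ rows is*

$$\Theta\Bigl(n\Bigl(\frac{\log(1/\varepsilon)}{\log n}\Bigr)^{1/\kappa}\Bigr).$$

PROOF. Take $q=s(\log(1/\varepsilon)/\log n)^{1/\kappa}$ for a constant $s$. The condition $m\ge(2/q)^C$ holds for large $n$.

Let $s$ be large. If $q\ge1$, we read the whole database. Otherwise $m^{-cq^{\kappa_b}}\le\varepsilon/(2g)$ for every $b$, so $\Phi(c)\le1+\varepsilon$ and Theorem 2 applies.

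Let $s$ be small. Then $q\le q_0$ and $m^{-Cq^\kappa}\ge\sqrt\varepsilon\ge2\varepsilon$. Hence $\Phi(C)\ge1+\varepsilon$ and Theorem 1 applies. $\square$

We can also hold $q$ fixed. The same calculation shows that, for every query covered by Theorem 2 and $\varepsilon\le1/4$, a tolerance of $m=(1/\varepsilon)^{O(q^{-\kappa})}$ suffices for ratio error $1+\varepsilon$, whatever the size of the database. If no row helps derive more than $\varepsilon D/m$ answers, then $D_m\ge(1-\varepsilon)D$. The estimate then has ordinary ratio error $1+O(\varepsilon)$.

## 6. CONCLUDING REMARKS

At a fixed sampling fraction, the number of distinct answers of a select-project-join-union query can be estimated accurately unless boundedly many rows control a constant share of them. For the queries and parameters of Theorem 1, the best possible error is determined by the block sizes, up to a constant in the exponent.

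Theorem 2 allows self-joins and unions, but our lower bound does not, and the optimal error for each such query remains open. We have neither optimized the constants nor evaluated SIEVE experimentally. A practical version would need much smaller constants than our proof provides.
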